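\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\lin}{\ell^{\mathrm{in}}}
\newcommand{\lout}{\ell^{\mathrm{out}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\VAL}{VAL}

\title{Risk-Optimal Prediction Sets: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set says where an outcome probably lies, but not what to do about it.
For expected loss, Wang and Dobriban (2026) found the minimax policy for given sets and characterized the optimal sets through a single multiplier.
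Their characterization is proved using measurable selection, a randomized relaxation, Fenchel--Rockafellar duality, purification, and Danskin's theorem.
We prove it under the same hypotheses with none of these tools.
The multiplier is the first value at which the average coverage reaches its target, and Fatou's lemma shows that breaking ties suffices to meet the target.
One identity then gives optimality, strong duality, and the description of all dual maximizers.
We also give short proofs of the minimax policy theorem and of the reduction from sets to coverage levels, so no result of the original paper is assumed.
\end{abstract}

\section{Introduction}

A decision maker often has to act before an outcome is revealed, without knowing its conditional law.
Conformal prediction supplies a set that contains the outcome with a prescribed probability \citep{vovk2005}.
Two questions follow: which action should be taken given the set, and which sets lead to the best actions?
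\citet{kiyani2025} studied them for a quantile of the loss, and \citet{wang2026} for the worst-case expected loss.

The latter paper has one theorem for each question.
Most of its technical work goes into the second, which solves a nonconvex problem of distributing coverage over the feature space.
We give a simpler proof of that theorem and of the results leading to it.

{\bf Acting on a given set.}
We write the worst-case loss of an action as a weighted average of its largest loss in the set and its largest loss overall (Lemma~\ref{lem:L}).
This form needs no case distinction.
The minimax policy (Theorem~\ref{thm:policy}) and the best set at a given coverage level (Proposition~\ref{prop:point}) then take a few lines each.

{\bf Choosing the sets.}
Offer a reward $\beta$ per unit of coverage, and let each feature value choose the coverage level that minimizes its risk less its reward.
Stop at the first $\beta$ for which the largest such choices are feasible on average.
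Limits of minimizers are minimizers, so if this $\beta$ is positive, the smallest choices do not exceed the target on average.
Using the largest choice on part of the feature space and the smallest on the rest meets the target exactly.
The resulting assignment is optimal (Theorem~\ref{thm:oracle}).

{\bf What becomes simpler.}
Table~\ref{tab} compares the two proofs.
We never relax the problem, so there is no convex duality theorem to invoke and no randomization to remove.
Nor do we need any continuity, concavity, or differentiability of the dual function: its maximizers are read off after the problem has been solved.
Finally, monotonicity of quantiles reduces the measurability of the minimizers to that of countable infima.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.2\linewidth}p{0.44\linewidth}p{0.28\linewidth}@{}}
\toprule
Task & \citet{wang2026} & This paper\\
\midrule
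Measurability & Argmin theorem for normal integrands; Kuratowski--Ryll-Nardzewski selection & Infima over the rationals\\[3pt]
Finding a multiplier & Dual attainment; Danskin's theorem; differentiation under the expectation & Fatou's lemma\\[3pt]
Breaking ties & Sierpi\'nski's theorem & Intermediate value theorem\\[3pt]
Optimality & Kernel relaxation; Fenchel--Rockafellar duality; Dvoretzky--Wald--Wolfowitz purification & Identity \eqref{eq:gap}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:oracle}.}
\label{tab}
\end{table}

\subsection{Related Work}

{\bf Decisions from prediction sets.}
The model and both theorems are due to \citet{wang2026}, and we know of no proof of their characterization other than their own.
From it we keep the use of two extreme minimizers spliced along a set, and the final evaluation of the Lagrangian.
The reduction to coverage levels goes back to \citet{kiyani2025}.
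For quantile objectives, \citet{zhu2026} and \citet{farzaneh2026} treat several constraints by duality.
\citet{zheng2026} treat counterfactual decisions, with a multiplier that matches average coverage to its target.
They either assume unique pointwise optimizers or allow randomization.
Theorem~\ref{thm:oracle} allows ties and asks for a deterministic solution.

{\bf Allocation under one constraint.}
Fixing a threshold and then breaking ties is the method of \citet{neyman1933}.
That a minimizer of the Lagrangian which meets the constraint is optimal, with no convexity assumed, is the principle of \citet{everett1963}.
Nonlinear allocation problems of this kind were studied by \citet{zahl1963} and \citet{aumann1965}.
The constructions of search plans from pointwise Lagrangian optimizers in \citet[Chapter~II]{stone1975} are close to ours in outline.
The closedness of the set of minimizers under limits is familiar from the maximum theorem \citep{berge1963}, and the mixtures in the proof of Lemma~\ref{lem:L} are those of the contamination model \citep{huber1964}.
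These ideas are classical.
Our contribution is to show that, together with a one-sided bound on the pointwise risk, they prove the whole theorem directly.

\section{Minimax actions for a given prediction set}

\subsection{Setting}

We use the setting of \citet{wang2026}.
Features, outcomes, and actions lie in standard Borel spaces $\cX$, $\cY$, and $\cA$.
The loss $\ell:\cA\times\cY\to[0,\infty)$ is measurable, and $M(a):=\sup_{y\in\cY}\ell(a,y)$ is finite for each $a$.
For a law $P$ of $(X,Y)$, write $P_X$ for the law of $X$ and $P_x$ for the conditional law of $Y$ given $X=x$.

Let $\alpha\in[0,1)$, and let $C$ assign a nonempty set $C(x)\subseteq\cY$ to each $x$.
Denote by $\mathcal P_\alpha$ the class of laws with $P_x(C(x))\ge1-\alpha$ for $P_X$-a.e.\ $x$.
A policy $\pi$ maps sets to actions, and the decision maker solves
\begin{equation}\label{eq:game}
\inf_\pi\ \sup_{P\in\mathcal P_\alpha}\ \E_P\,\ell\big(\pi(C(X)),Y\big).
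\end{equation}
Appendix~\ref{app} contains the measurability conventions and all proofs.

\subsection{Minimax Policies}

For a measurable set $S\subseteq\cY$ and any $\alpha\in[0,1]$, put
\[
L_S(a;\alpha):=\sup_{Q:\,Q(S)\ge1-\alpha}\E_{Y\sim Q}\,\ell(a,Y),
\qquad
R(S,\alpha):=\inf_{a\in\cA}L_S(a;\alpha),
\]
where $S$ is nonempty if $\alpha<1$.
Let $\lin_S(a)$ and $\lout_S(a)$ be the suprema of $\ell(a,\cdot)$ on $S$ and on its complement, with $\lout_\cY:=\lin_\cY$.

\begin{lemma}[Worst-case loss]\label{lem:L}
For nonempty measurable $S$, $a\in\cA$, and $\alpha\in[0,1]$,
\[
L_S(a;\alpha)=(1-\alpha)\,\lin_S(a)+\alpha M(a)
=\lin_S(a)+\alpha\big(\lout_S(a)-\lin_S(a)\big)_+ .
\]
\end{lemma}

The last expression is the one given by Wang and Dobriban.
The middle one shows that $S$ enters only through $\lin_S(a)$, which will make the choice of $S$ immediate.

\begin{theorem}[Minimax policy; \citealp{wang2026}, Section~2]\label{thm:policy}
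Suppose that $L_{C(x)}(\cdot\,;\alpha)$ has a minimizer for every $x$.
Then a policy with
\begin{equation}\label{eq:pistar}
\pi^\star(C(x))\in\argmin_{a\in\cA}L_{C(x)}(a;\alpha)\quad\text{for all }x
\end{equation}
solves \eqref{eq:game}, and the value of \eqref{eq:game} is $\sup_x R(C(x),\alpha)$.

Suppose also that this supremum is attained at $x^\star$.
Put $S=C(x^\star)$ and $a=\pi^\star(S)$, and suppose that $\lin_S(a)$ is attained at $y_{\rm i}\in S$ and, if $S\ne\cY$, that $\lout_S(a)$ is attained at $y_{\rm o}\notin S$.
Then $\delta_{x^\star}\otimes Q^\star$ is a worst-case law for $\pi^\star$, where
\[
Q^\star=
\begin{cases}
(1-\alpha)\delta_{y_{\rm i}}+\alpha\delta_{y_{\rm o}},&\text{if }\lout_S(a)>\lin_S(a),\\
\delta_{y_{\rm i}},&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{remark}[Sufficiency]
The original proof, like ours, shows that \eqref{eq:pistar} is sufficient for optimality.
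It is not necessary.
If $\cX=\cY=\cA=\{0,1\}$, $C(x)=\{x\}$, and $\ell(a,y)=\max\{a,y\}$, then every policy has worst-case risk $1$, while \eqref{eq:pistar} forces $\pi^\star(\{0\})=0$.
\end{remark}

\section{Oracle Prediction Sets}

From here on, $P$ is known and $\alpha\in(0,1)$.
The oracle chooses sets $C(x)$ and a measurable coverage assignment $t:\cX\to[0,1]$ to solve
\begin{equation}\label{eq:sets}
\min_{C,\,t}\ \E\,R\big(C(X),1-t(X)\big)
\quad\text{s.t.}\quad
P_x(C(x))\ge t(x)\ \text{a.e.},\qquad \E\,t(X)\ge1-\alpha .
\end{equation}

First fix $x$ and a level $u\in(0,1]$.
Define the loss quantile
\[
Q_u^x(a):=\inf\{\theta\in\mathbb R: P_x(\ell(a,Y)\le\theta)\ge u\}\in[0,M(a)],
\]
and set
\begin{equation}\label{eq:V}
V_x(u):=\min_{a\in\cA}\big\{uQ_u^x(a)+(1-u)M(a)\big\},
\qquad V_x(0):=\min_{a\in\cA}M(a).
\end{equation}
Let $a(x,u)$ be a minimizer in \eqref{eq:V}, and put
\[
C(x,u):=\big\{y:\ \ell(a(x,u),y)\le Q_u^x(a(x,u))\big\},\qquad C(x,0):=\cY .
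\]

\begin{proposition}[Best set at a fixed level; \citealp{wang2026}]\label{prop:point}
Let $u\in[0,1]$, and suppose that the minimum defining $V_x(u)$ is attained.
Then $V_x(u)$ is the least value of $R(S,1-u)$ over sets with $P_x(S)\ge u$.
It is achieved by the set $C(x,u)$ with the action $a(x,u)$.
\end{proposition}

It remains to choose the levels, that is, to solve
\begin{equation}\label{eq:alloc}
\VAL(\alpha):=\inf\big\{\E\,V_X(t(X)):\ t:\cX\to[0,1]\text{ measurable},\ \E\,t(X)\ge1-\alpha\big\}.
\end{equation}
Following Wang and Dobriban, call $V$ a \emph{normal integrand} if it is jointly measurable in $(x,u)$ and lower semicontinuous in $u$ for each $x$.
In that case, for $\beta\ge0$, the set
\[
\Gamma_\beta(x):=\argmin_{u\in[0,1]}\{V_x(u)-\beta u\}
\]
is nonempty and compact.
Let $g^-(x,\beta)$ and $g^+(x,\beta)$ be its least and greatest elements, and let $\psi_x(\beta)$ be the minimum value.
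The two average coverages and the dual function are
\[
G^\pm(\beta):=\E\,g^\pm(X,\beta),\qquad
\phi(\beta):=\beta(1-\alpha)+\E\,\psi_X(\beta).
\]
We say that $\beta\ge0$ satisfies the \emph{interval condition} if
\begin{equation}\label{eq:interval}
G^+(\beta)\ge1-\alpha
\qquad\text{and, when }\beta>0,\qquad
G^-(\beta)\le1-\alpha .
\end{equation}

\begin{theorem}[Optimal sets; \citealp{wang2026}, Section~3]\label{thm:oracle}
Suppose that $P_X$ is non-atomic, that the minima in \eqref{eq:V} are attained for all $x$ and $u$, and that $V$ is a normal integrand.
\begin{enumerate}
\item[(a)] The number $\beta^\star:=\min\{\beta\ge0:G^+(\beta)\ge1-\alpha\}$ exists and satisfies \eqref{eq:interval}.
\item[(b)] There is a measurable $A\subseteq\cX$, with $A=\cX$ if $\beta^\star=0$, such that
\begin{equation}\label{eq:tstar}
t^\star(x):=g^-(x,\beta^\star)+\big(g^+(x,\beta^\star)-g^-(x,\beta^\star)\big)\mathbf 1_A(x)\ \in\ \Gamma_{\beta^\star}(x)
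\end{equation}
is measurable and solves \eqref{eq:alloc}.
\item[(c)] The sets $C^\star(x):=C(x,t^\star(x))$, together with $t^\star$, solve \eqref{eq:sets}.
The actions $a^\star(x):=a(x,t^\star(x))$ attain $R(C^\star(x),1-t^\star(x))$.
\item[(d)] We have $\max_{\beta\ge0}\phi(\beta)=\VAL(\alpha)$.
The maximizers are exactly the $\beta$ satisfying \eqref{eq:interval}, and any of them may replace $\beta^\star$ in (b) and (c).
\end{enumerate}
\end{theorem}

The hypotheses are those of the original theorem, and all its conclusions are included.
The formula for $\beta^\star$ in (a) is the starting point of our proof.

\begin{remark}[The range of $\alpha$]
The original proof also uses $\alpha>0$, and this cannot be dropped.
Take one action, $\cY=[0,1]$, $\ell(a,y)=y$, and $Q_u^x(a)=1-\sqrt{1-u}$.
Then $V_x(u)=1-u\sqrt{1-u}$, so $1\notin\Gamma_\beta(x)$ for every $\beta$.
But $\alpha=0$ forces $t=1$ a.e.
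\end{remark}

\section{Discussion}

The conformal algorithm of \citet{wang2026} selects the smallest multiplier whose empirical coverage reaches $1-\alpha$.
Part (a) is the analogous rule for the certified coverage in the population, and the proof shows that this rule alone leads to the optimum.
Non-atomicity is used only to break ties.
The argument does rely on having a single constraint, since the multiplier is found as a first crossing on a half-line.
It does not address several simultaneous coverage constraints.

\appendix

\section{Proofs}\label{app}

{\bf Conventions on measurability.}
We fix a regular version $P_x$ of the conditional law.
As in \citet{wang2026}, minimizing actions are chosen pointwise, and policies and set-valued maps are taken to be measurable wherever they are integrated.
Our arguments about actions and sets are inequalities at each fixed $x$, and hold for every choice of minimizers.
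The measurability of $g^\pm$, $\psi$, and $t^\star$ is not assumed; it is proved below.

\medskip
{\bf Proof of Lemma~\ref{lem:L}.}
For every $y$,
\[
\ell(a,y)\le\lin_S(a)+\big(M(a)-\lin_S(a)\big)\mathbf 1\{y\notin S\}.
\]
Integrating gives $L_S(a;\alpha)\le(1-\alpha)\lin_S(a)+\alpha M(a)$.
Conversely, $(1-\alpha)\delta_y+\alpha\delta_z$ gives $S$ mass at least $1-\alpha$ for all $y\in S$ and $z\in\cY$.
Taking suprema over $y$ and $z$ gives equality.
The second form follows from $M(a)=\max\{\lin_S(a),\lout_S(a)\}$.
\qed

\medskip
{\bf Proof of Theorem~\ref{thm:policy}.}
Every policy $\pi$ satisfies
\[
\sup_{P\in\mathcal P_\alpha}\E_P\,\ell\big(\pi(C(X)),Y\big)
=\sup_{x\in\cX}L_{C(x)}\big(\pi(C(x));\alpha\big).
\]
Indeed, conditioning on $X$ gives ``$\le$'', and the laws $\delta_x\otimes Q$ with $Q(C(x))\ge1-\alpha$ give ``$\ge$''.
The policy $\pi^\star$ minimizes every term on the right, so it is optimal and the value is $\sup_xR(C(x),\alpha)$.
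The law $\delta_{x^\star}\otimes Q^\star$ belongs to $\mathcal P_\alpha$, and under it $\pi^\star$ has risk $\lin_S(a)+\alpha(\lout_S(a)-\lin_S(a))_+$.
By Lemma~\ref{lem:L}, this equals $R(C(x^\star),\alpha)$.
\qed

\medskip
{\bf Proof of Proposition~\ref{prop:point}.}
For $u=0$, we have $L_S(a;1)=M(a)$ for every $S$, which proves the claim.
Let $u>0$ and fix $a$.
If $P_x(S)\ge u$, then $P_x(\ell(a,Y)\le\lin_S(a))\ge u$, so $\lin_S(a)\ge Q_u^x(a)$.
By Lemma~\ref{lem:L},
\[
L_S(a;1-u)\ge uQ_u^x(a)+(1-u)M(a).
\]
The set $S=\{y:\ell(a,y)\le Q_u^x(a)\}$ has $P_x(S)\ge u$, because distribution functions are right-continuous.
It also has $\lin_S(a)\le Q_u^x(a)$, so it gives equality.
Now minimize over $a$.
\qed

\medskip
{\bf Proof of Theorem~\ref{thm:oracle}.}
Put $K:=\min_aM(a)$, so that $0\le V\le K$.
By Lemma~\ref{lem:meas} below, $g^\pm(x,\beta)$ and $\psi_x(\beta)$ are measurable in $x$.
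Thus every expectation in this proof is that of a bounded measurable function.

\smallskip
\emph{Step 1: the multiplier.}
Suppose that $\beta_n\to\beta$, $u_n\in\Gamma_{\beta_n}(x)$, and $u_n\to u$.
By lower semicontinuity, for every $v\in[0,1]$,
\[
V_x(u)-\beta u\le\liminf_n\{V_x(u_n)-\beta_nu_n\}\le V_x(v)-\beta v ,
\]
so $u\in\Gamma_\beta(x)$.
Hence all cluster points of $g^+(x,\beta_n)$ lie between $g^-(x,\beta)$ and $g^+(x,\beta)$.
Fatou's lemma, applied to $g^+$ and to $1-g^+$, gives
\begin{equation}\label{eq:fatou}
G^-(\beta)\le\liminf_nG^+(\beta_n)\le\limsup_nG^+(\beta_n)\le G^+(\beta)
\qquad\text{whenever }\beta_n\to\beta .
\end{equation}

Let $B:=\{\beta\ge0:G^+(\beta)\ge1-\alpha\}$.
Comparing $u\in\Gamma_\beta(x)$ with the level $1$ gives $\beta(1-u)\le K$, so $B$ contains every $\beta>K/\alpha$.
Put $\beta^\star:=\inf B$.
Applying \eqref{eq:fatou} to a sequence in $B$ that tends to $\beta^\star$ gives $\beta^\star\in B$.
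If $\beta^\star>0$, apply it to a sequence in $[0,\beta^\star)$ that tends to $\beta^\star$.
This sequence lies outside $B$, so $G^-(\beta^\star)\le1-\alpha$.
This proves (a).
The remaining steps use only that $\beta^\star$ satisfies \eqref{eq:interval}.

\smallskip
\emph{Step 2: ties.}
If $\beta^\star=0$, take $A=\cX$, so that $\E\,t^\star(X)=G^+(0)\ge1-\alpha$.

Let $\beta^\star>0$.
Since $\cX$ is standard Borel, there are measurable sets $U_1,U_2,\dots$ separating its points, and $\sigma:=\sum_{n\ge1}3^{-n}\mathbf 1_{U_n}$ is a measurable injection of $\cX$ into $[0,1]$.
As $P_X$ is non-atomic, $P_X(\sigma=s)=0$ for every $s$.
Let $t_s$ be the function \eqref{eq:tstar} with $A=\{\sigma\le s\}$.
By bounded convergence, $\E\,t_s(X)$ is continuous in $s$.
It equals $G^-(\beta^\star)$ at $s=-1$ and $G^+(\beta^\star)$ at $s=1$.
By \eqref{eq:interval} and the intermediate value theorem, it equals $1-\alpha$ for some $s$.
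Take $t^\star=t_s$ for this $s$.

\smallskip
\emph{Step 3: optimality.}
For every measurable $t:\cX\to[0,1]$ and every $\beta\ge0$, the definition of $\phi$ gives
\begin{equation}\label{eq:gap}
\E\,V_X(t(X))-\phi(\beta)
=\E\big[V_X(t(X))-\beta t(X)-\psi_X(\beta)\big]
+\beta\big(\E\,t(X)-(1-\alpha)\big).
\end{equation}
The first term on the right is nonnegative, and vanishes exactly when $t(x)\in\Gamma_\beta(x)$ a.e.
The second is nonnegative when $t$ is feasible for \eqref{eq:alloc}.
By Step~2, $t^\star$ is feasible and both terms vanish at $(t^\star,\beta^\star)$.
Hence, for every feasible $t$ and every $\beta\ge0$,
\[
\E\,V_X(t(X))\ \ge\ \phi(\beta^\star)\ =\ \E\,V_X(t^\star(X))\ \ge\ \phi(\beta).
\]
This proves (b), and shows that $\beta^\star$ maximizes $\phi$ with value $\VAL(\alpha)$.
The same holds with any solution of \eqref{eq:interval} in place of $\beta^\star$.

Conversely, let $\beta$ maximize $\phi$.
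The left side of \eqref{eq:gap} vanishes at $(t^\star,\beta)$, so both terms on the right do.
The first gives
\[
G^-(\beta)\le\E\,t^\star(X)\le G^+(\beta).
\]
Here $\E\,t^\star(X)\ge1-\alpha$, and the second term forces equality if $\beta>0$.
So $\beta$ satisfies \eqref{eq:interval}, which proves (d).

Finally, let $(C,t)$ be feasible for \eqref{eq:sets}.
Proposition~\ref{prop:point} gives $R(C(x),1-t(x))\ge V_x(t(x))$ a.e., so the objective is at least $\VAL(\alpha)$.
By the same proposition, $(C^\star,t^\star)$ is feasible, and for every $x$,
\[
R\big(C^\star(x),1-t^\star(x)\big)=L_{C^\star(x)}\big(a^\star(x);1-t^\star(x)\big)=V_x(t^\star(x)).
\]
The right side is measurable and has expectation $\VAL(\alpha)$.
This proves (c).
\qed

\subsection{Proof of an Auxiliary Lemma}

\begin{lemma}[Measurability of the extreme minimizers]\label{lem:meas}
Under the hypotheses of Theorem~\ref{thm:oracle}, $\psi_x(\beta)$ and $g^\pm(x,\beta)$ are measurable in $x$ for each $\beta\ge0$.
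\end{lemma}

{\bf Proof of Lemma~\ref{lem:meas}.}
Let $0\le v<u\le1$ and $a=a(x,u)$.
Quantiles are nonnegative and nondecreasing in the level, so
\[
V_x(v)\le vQ_u^x(a)+(1-v)M(a)\le V_x(u)+(u-v)M(a).
\]
Thus $\limsup_{v\uparrow u}V_x(v)\le V_x(u)$.
For $0\le b\le c\le1$, the minimum
\[
m_{b,c}(x):=\min_{u\in[b,c]}\{V_x(u)-\beta u\}
\]
exists by lower semicontinuity.
By the preceding bound, it equals the infimum over the countable set $\{b\}\cup(\mathbb Q\cap[b,c])$, so it is measurable in $x$.
The lemma follows because $\psi_x(\beta)=m_{0,1}(x)$ and, for $c\in[0,1]$,
\[
\{x:g^-(x,\beta)\le c\}=\{m_{0,c}=m_{0,1}\},\qquad
\{x:g^+(x,\beta)\ge c\}=\{m_{c,1}=m_{0,1}\}.
\]
\qed

\end{document}
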